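# Sharp bounds on the dual state of risk-averse multistage stochastic linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-averse Dual SDDP restricts its dual state $(\pi,\gamma)$ by $\|\pi\|_\infty\le L\gamma$, and its upper bounds are guaranteed only if $L$ is large enough. We determine how large, when the primal problem is feasible but need not have relatively complete recourse. Consider $T$ stages of fixed size, with $n$ states, $J\ge2$ outcomes, integer data bounded by $\Delta$, and a fixed strictly monotone polyhedral risk measure. In the worst case, the least valid $L$ is $\Delta^{\Theta(T)}$ for $n=1$, $\Delta^{\Theta(T^2)}$ for $n=2$, and $\Delta^{\Theta(\min(J,n-1)^T)}$ for $n\ge3$. Without strict monotonicity there may be no valid $L$. Doubly exponential growth already occurs in a four-reservoir hydrothermal system without curtailment, where only the inflows are random.

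**Keywords.** Stochastic programming, SDDP, Risk measures, Duality, Exact penalization

**AMS subject classification.** 90C15, 90C39, 90C31

## 1 Introduction

Stochastic Dual Dynamic Programming (SDDP) [PP91] is the standard method for multistage stochastic linear programs with stagewise independent noise. Its cuts give lower bounds on the optimal value. Upper bounds are harder to obtain under risk aversion, since a nested risk measure is not an average of simulated costs under a known distribution. Da Costa and Leclère [dCL23] obtain them by running SDDP on a dual recursion, whose state is kept bounded by a constant that the user supplies. We study how small this constant can be.

Let the noises $\boldsymbol\omega_1,\dots,\boldsymbol\omega_T$ be independent, with values in $[J]=\{1,\dots,J\}$. Let
$$\rho[\boldsymbol\theta]=\max_{Q\in\mathcal Q}\sum_jQ_j\theta_j$$
for a polytope $\mathcal Q$ of probability vectors. We assume throughout that no outcome is ignored, that is, $q:=\min_j\max_{Q\in\mathcal Q}Q_j>0$. The measure $\rho$ is *strictly monotone* if every $Q\in\mathcal Q$ charges every outcome (see [Sha17]). This holds for $\beta\,\mathbb E+(1-\beta)\,\mathrm{AV@R}_\alpha$ when $\beta>0$ and all outcomes have positive probability.

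The problem has value $v=V_1(x_0)$, where $V_{T+1}=0$ and
$$
\begin{aligned}
V_t(x)=\min\ &\rho\big[\boldsymbol c_t^\top\boldsymbol y_t+V_{t+1}(\boldsymbol x_t)\big]\\
\text{s.t. }&\boldsymbol A_t\boldsymbol x_t+\boldsymbol B_tx+\boldsymbol M_t\boldsymbol y_t=\boldsymbol d_t,\\
&0\le\boldsymbol x_t\le\bar x_t,\qquad0\le\boldsymbol y_t\le\bar y_t .
\end{aligned}\tag{1}
$$
Bold quantities depend on $\boldsymbol\omega_t$, and the state has dimension $n$.

The dual state of [dCL23] consists of a price $\pi\in\mathbb R^n$ and a risk-adjusted probability $\gamma$. Let $v(L)$ be the value of the dual when $\|\pi\|_\infty\le L\gamma$ is imposed at every node after the root. It is nondecreasing in $L$ and at most $v$. The bounds of Dual SDDP converge to $v(L)$, so they eventually fall below the true optimum if $L$ is smaller than
$$L^\star=\inf\{L\ge0:\ v(L)=v\}.$$
If one uses a different constant at each stage, the largest must still be at least $L^\star$.

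Fix $n$, $J$, $\rho$ and an integer $\mu\ge2$. For an integer $\Delta\ge2$, let $\mathcal P(T,\Delta)$ be the set of feasible instances of (1) with at most $\mu$ controls and $\mu$ equality constraints per stage, and with integer data in $[-\Delta,\Delta]$. Constants in $O$, $\Omega$ and $\Theta$ depend only on $n,J,\rho,\mu$, and asymptotic lower bounds hold for all sufficiently large $T$. Our estimates involve
$$
\varphi_{n,J}(T)=\begin{cases}T&\text{if }n=1\text{ or }J=1,\\ T^2&\text{if }n=2,\ J\ge2,\\ \min(J,n-1)^T&\text{if }n\ge3,\ J\ge2.\end{cases}
$$

Bounding the dual state by a Lipschitz constant goes back to the risk-neutral method of [LCC+20]; a related penalization is used in [GSC23]. Complexity analyses of SDDP take Lipschitz or exact penalty constants as given [Lan22, ZS22, Lec26]. Exact penalties of polynomial encoding length exist even for mixed-integer quadratic programs [GAD20], but here the relevant input is the extensive form, with $J^T$ scenarios.

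The closest bounds that do not depend on the number of scenarios concern denominators of vertices [BKO21] and Graver elements [KR22] for matrices of small treedepth. In that literature, doubly exponential examples come from arranging a chain of doublings in a shallow tree (see [EHK+19]). We borrow this idea, in the recursive form of Savitch [Sav70] and Fischer and Rabin [FR74]. To our knowledge, neither the dependence on the state dimension nor the effect of the risk measure has been determined before.

**Contributions.** We show that

- i) for strictly monotone $\rho$, the largest $L^\star$ in $\mathcal P(T,\Delta)$ is $\Delta^{\Theta(\varphi_{n,J}(T))}$ (Theorem 4);
- ii) for every other $\rho$, $L^\star$ can be infinite even if all value functions are constant on their domains, although $v-v(L)\le\Delta^{O(\varphi_{n,J}(T))}/L$ throughout $\mathcal P(T,\Delta)$ (Proposition 1 and Theorem 4);
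- iii) for the worst-case risk measure and $n,J\ge2$, the largest *finite* $L^\star$ in $\mathcal P(T,\Delta)$ is $\Delta^{\Theta(\varphi_{n+1,J}(T))}$, so that $\gamma$ counts as exactly one more state (Theorem 7);
- iv) a four-reservoir hydrothermal problem without curtailment, with $T\ge6$ a multiple of three, has $L^\star\ge2^{2^{T/3-1}}$ for every $\rho$ (Theorem 8).

The superexponential examples all lack relatively complete recourse. They do not affect the experiments of [dCL23], where load can be shed.

## 2 Truncation of the dual of a risk-averse problem

### 2.1 Truncated duals with AV@R

We first identify the primal problem whose value is $v(L)$. Write $m^-$ for the parent of a node $m$ of the scenario tree, and $C_m$ for its children. Attach to each non-root node an extra cost $\tau_m$ and a *defect* $e_m\in\mathbb R^n$. Let $p(\tau,e)$ be the value of
$$
\begin{aligned}
\min\ &z_{\rm root}\\
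\text{s.t. }&z_m\ge\textstyle\sum_{m'\in C_m}Q_{m'}\theta_{m'}&&\text{for all vertices }Q\text{ of }\mathcal Q,\\
&\theta_m\ge c_m^\top y_m+\tau_m+z_m&&[\gamma_m]\\
&A_m(x_m+e_m)+B_mx_{m^-}+M_my_m=d_m&&[\lambda_m]
\end{aligned}
$$
with the bounds of (1), and with the first constraint replaced by $z_m=0$ at the leaves.

For $(\tau,e)=0$ this is the extensive form dualized in [dCL23], where $\pi_m=-A_m^\top\lambda_m$. By weak duality, every optimal solution of that dual satisfies
$$p(\tau,e)\ge v+\sum_m\big(\gamma_m\tau_m-\pi_m^\top e_m\big).\tag2$$

Now make $e_m=e_m^+-e_m^-$ a variable, with $e_m^\pm\ge0$ and $\tau_m=L\mathbf 1^\top(e_m^++e_m^-)$. The new columns add to the dual exactly the constraints $\|\pi_m\|_\infty\le L\gamma_m$. Hence
$$v(L)=\min_e\ p\big((L\|e_m\|_1)_m,\ e\big).\tag3$$
Thus the planner may alter the state at unit price $L$, and pays *inside* the risk measure.

Such a payment can be free. For equally likely outcomes and $\alpha\le1-1/J$, the set $\mathcal Q$ of $\mathrm{AV@R}_\alpha$ contains a vector with some $Q_j=0$. The same holds for every $\rho$ that is not strictly monotone.

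Fix such an outcome $j$, and take two stages with states in $[0,1]$. The first stage chooses $x_1$ at cost $-x_1$. At the second stage, outcome $j$ imposes $x_2=-x_1$ at no cost, and every other outcome costs $1$. Feasibility forces $x_1=0$, so $v=1$.

In (3), with $L\ge1$, we may instead choose $x_1=1/L$ and pay $1$ for a defect in outcome $j$. The second stage then costs $1$ in all outcomes, which proves the following.

**Proposition 1.** *If $\rho$ is not strictly monotone, there is a feasible two-stage instance with one state, whose value functions are constant on their domains, such that $v(L)\le v-1/L$ for all $L\ge1$.*

In particular, Lipschitz continuity of the $V_t$ on their domains, the condition proposed in [dCL23, Section 2.4], does not by itself justify the truncation.

### 2.2 Multistage lower bounds

We now give three constructions, valid for every $\rho$, in which a small first-stage defect produces a large gain. All states lie in the unit cube, and unmentioned coordinates are unconstrained. We write $x$ and $x'$ for the incoming and outgoing states. Each stage can be written with two controls and two equations, so the instances belong to $\mathcal P(T,\Delta)$.

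**One state.** Stage 1 imposes $x'=0$. Stages $2,\dots,T-1$ impose $x'=\Delta x$, and stage $T$ costs $-x$. Then $v=0$, while a first-stage defect of size $\Delta^{2-T}$ gives
$$v(L)\le v-1+L\Delta^{2-T}.\tag4$$

**Two states, $J\ge2$.** Write the state as $(a,b)$.

- Stage 1 imposes $a'=0$.
- At stages $2,\dots,T-1$, outcome 2 costs $1$ and imposes $a'=b$, leaving $b'$ free. The other outcomes cost nothing and impose $a'=a$ and $\Delta b'=b$.
- Stage $T$ requires $b\le a$ and costs $-b$.

By backward induction, a state entering stage $t\ge2$ has a feasible continuation if and only if $b\le\Delta^{T-t}a$. Indeed, outcome 1 propagates this inequality, and outcome 2 can always be answered by $b'=0$.

It follows that, under any feasible policy, all states entering stages $2,\dots,T$ are zero. With $q_2=\max_{Q\in\mathcal Q}Q_2\ge q$, we get $v=(T-2)q_2$.

Use a first-stage defect to start from $a=\varepsilon:=\Delta^{-(T-1)(T-2)/2}$, and keep $b=\Delta^{T-t}a$ on entering each stage $t$. Outcome 2 at stage $t$ multiplies $a$ by $\Delta^{T-t}$. The states therefore stay in the unit square, and the final $b$ equals $1$ on the path where outcome 2 always occurs.

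The cost-to-go of this policy at stage $t$ is at most $(T-t)q_2$ at every node. On that path it is at most $(T-t)q_2-q_2^{T-t}$. Both bounds follow by backward induction from monotonicity and the identity $\rho[c+s\mathbf 1_{\{2\}}]=c+sq_2$ for $s\ge0$. Thus
$$v(L)\le v-q_2^{T-2}+L\Delta^{-(T-1)(T-2)/2}.\tag5$$

**At least three states, $J\ge2$.** Let $r=\min(J,n-1)$, and use coordinates $x^0,\dots,x^r$. Outcomes $j>r$ repeat outcome 1.

- Stage 1 imposes $x'^{\,0}=0$ and costs $-x'^{\,r}$. There are no other costs.
- At stages $2,\dots,T-1$, outcome $j\in[r]$ imposes $x'^{\,0}=x^{j-1}$ and $x'^{\,r}=x^j$.
- At stage $T$, outcome $j\in[r]$ requires $x^j=\Delta x^{j-1}$.

So the noise selects one link of a chain, and the planner subdivides it into $r$ links. By backward induction, a state entering stage $t\ge2$ has a feasible continuation if and only if
$$x^j=\Delta^{r^{T-t}}x^{j-1}\qquad\text{for all }j\in[r].$$
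Necessity follows by composing the $r$ relations for $x'$. For sufficiency, interpolate geometrically between $x^{j-1}$ and $x^j$, which stays in $[0,1]$.

Hence $v=0$, and every $V_t$ is zero on its domain. A first-stage defect of size $\Delta^{-r^{T-1}}$ in coordinate $0$ permits $x'^{\,r}=1$, so
$$v(L)\le v-1+L\Delta^{-r^{T-1}}.\tag6$$

Inequalities (4)–(6) give the following proposition.

**Proposition 2.** *There is $c>0$ such that, for all large $T$ and all $\Delta\ge2$, some instance in $\mathcal P(T,\Delta)$ satisfies*
$$v-v(L)\ge q^T/2\qquad\text{for all }L\le\Delta^{c\,\varphi_{n,J}(T)}.$$
*If $n\ge3$ and $J\ge2$, the gap can be taken at least $1/2$, with all value functions zero on their domains.*

## 3 Size of the dual state

We now prove matching upper bounds. The main point is that one step of dynamic programming multiplies the encoding length of a feasibility cut's normal by at most $n-1$, up to an additive constant, whatever the number of outcomes.

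### 3.1 Elimination on a tree

We use the following form of Hoffman's bound [Sch86, Theorem 10.5]. Let $P$ be an integer matrix with $k$ columns, whose minors are at most $D\ge1$ in absolute value. If $Pz\le b$ is solvable and $Pz'\le b+E\mathbf 1$ with $E\ge0$, then some solution satisfies
$$\|z-z'\|_\infty\le kDE.\tag7$$

A *tree system of dimension $n$* has, at each non-root node of the scenario tree, a block
$$A_mx_m+B_mx_{m^-}+M_my_m\le d_m,\qquad x_m\in\mathbb R^n.\tag8$$
Each block has $O(1)$ rows and columns, and its matrices have integer entries in $[-\Delta,\Delta]$. The matrices may differ from node to node. The root state $x_0$ and the vector $d=(d_m)_m$ are real parameters. The constraints of (1), including the bounds, form such a system.

**Projection.** Consider a node at height $h$ above the leaves. We show by induction that the states from which all blocks below it can be satisfied form a set
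$$\{x:\ Gx\le Ud\},$$
where $G$ and $U$ do not depend on $d$ and have the following properties:

- $G$ is an integer matrix with entries at most $N_h$ in absolute value;
- $U\ge0$ has row sums at most $K_h$, and nonzero entries at least $1/K_h$.

At a leaf there are no rows, and we set $N_0=K_0=1$.

Let $m$ have height $h$ and description $(G,U)$. By Farkas' lemma, a state $x$ of its parent can be continued through $m$ if and only if
$$u^\top B_mx\le u^\top d_m+w^\top Ud\tag9$$
for every extreme ray of the cone
$$\{(u,w)\ge0:\ (u^\top,w^\top)P=0\},\qquad P=\begin{pmatrix}A_m&M_m\\G&0\end{pmatrix}.$$

The support of an extreme ray is a minimal dependent set of rows of $P$, so it has $O(1)$ elements. By Cramer's rule, the ray contains an integer vector whose entries are, up to sign, minors of these rows (the empty minor being $1$). A minor involving $k$ rows of $G$ is at most $\Delta^{O(1)}N_h^k$ in absolute value, and vanishes if $k>n$. There are three cases.

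1. *The support has at most $n-1$ rows of $G$.* We can take $u$ and $w$ integer, with entries at most $\Delta^{O(1)}N_h^{n-1}$.

2. *We have $u=0$.* The left side of (9) vanishes. We can take $w$ integer, with entries at most $\Delta^{O(1)}N_h^n$.

3. *We have $u\ne0$, and the support has at least $n$ rows of $G$.* By minimality, these rows are independent, so they form an invertible $n\times n$ matrix $G_0$. Any dependence among the rows of $M_m$ in the support of $u$ extends, through $G_0$, to a dependence among the corresponding rows of $P$. These rows of $M_m$ are therefore themselves minimally dependent. We can thus scale $u$ to be integer with entries at most $\Delta^{O(1)}$, regardless of $N_h$. On its support, $w^\top=-u^\top A_mG_0^{-1}$. Its nonzero entries and their reciprocals are at most $\Delta^{O(1)}N_h^n$.

In every case, $u^\top B_m$ is an integer vector with entries at most $\Delta^{O(1)}N_h^{n-1}$ in absolute value. There is no cancellation in $w^\top U$, since both factors are nonnegative. Listing the inequalities (9) for all children completes the induction, with
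$$N_{h+1}=\Delta^{O(1)}N_h^{\,n-1},\qquad K_{h+1}=\Delta^{O(1)}N_h^{\,n}K_h .$$
Consequently,
$$\Sigma:=\sum_{h=0}^T(1+\log_\Delta N_h)=\begin{cases}O(T)&n=1,\\O(T^2)&n=2,\\O((n-1)^T)&n\ge3,\end{cases}$$
and $N_T,K_T\le\Delta^{O(\Sigma)}$.

**Repair.** Suppose (8) is solvable, and let $(x,y)$ solve it with $d+E\mathbf 1$ in place of $d$ and the same root state. We construct an exact solution $(\hat x,\hat y)$ from the root down. Let $\varepsilon_m$ be the sup-norm distance between the two solutions at node $m$, so $\varepsilon_{\rm root}=0$.

At a node $m$ of height $h$, consider the system
$$A_m\hat x_m+M_m\hat y_m\le d_m-B_m\hat x_{m^-},\qquad G\hat x_m\le Ud.$$
It is solvable because $\hat x_{m^-}$ has a feasible continuation, and any solution $\hat x_m$ again has one. The point $(x_m,y_m)$ violates the first group of inequalities by at most $E+n\Delta\varepsilon_{m^-}$, and the second by at most $K_hE$. The matrix of the system is $P$. By (7), we can choose the solution so that
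$$\varepsilon_m\le\Delta^{O(1)}N_h^n\,(\varepsilon_{m^-}+K_TE).$$
Iterating along a path gives $\varepsilon_m\le\Delta^{O(\Sigma)}E$ at every node.

**Few outcomes.** Let $\nu$ be the number of non-root nodes. Then $\nu=T$ if $J=1$, and $\nu\le2J^T$ otherwise. Each row of the whole system has $O(1)$ nonzero entries, so Hadamard's inequality bounds all its minors by $\Delta^{O(\nu)}$. Applying Farkas' lemma, Cramer's rule and (7) once, to the whole system, gives the same conclusions with $\nu$ in place of $\Sigma$.

Since $\min(\Sigma,\nu)=O(\varphi_{n,J}(T))$, we have proved the following.

**Proposition 3.** *For every tree system of dimension $n$ there is $H\le\Delta^{O(\varphi_{n,J}(T))}$ with the following properties.*

*(a) The system is solvable if and only if $Gx_0\le Ud$, for matrices $G,U$ independent of $(x_0,d)$. The entries of $G$ are integers in $[-H,H]$. The matrix $U$ is nonnegative, with row sums at most $H$ and nonzero entries at least $1/H$.*

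*(b) If the system is solvable, every point violating its inequalities by at most $E$ is within sup-norm distance $HE$ of a solution with the same root state.*

### 3.2 Polyhedral risk measures and exactness

Let $\mathfrak R$ be the nested risk measure acting on total scenario costs. It is the maximum of the expectations under all probabilities whose transitions belong to $\mathcal Q$.

Take an optimal policy in (3), and let $E=\max_m\|e_m\|_1$. Let $Z$ be its scenario cost without penalties, and $Y$ the sum of the $\|e_m\|_1$ along the scenario. Then
$$v(L)=\mathfrak R[Z+LY],\qquad|Z|\le R:=T\mu\Delta^2 .$$

This policy violates the constraints of (1) by at most $\Delta E$. By Proposition 3(b), there is a feasible policy whose cost differs from $Z$ by at most $H'E$ in every scenario, where $H'=T\mu\Delta^2H$. Therefore
$$v\le\mathfrak R[Z]+H'E.\tag{10}$$

Suppose first that $\rho$ is strictly monotone, and let $q_0=\min_j\min_{Q\in\mathcal Q}Q_j>0$. A probability attaining $\mathfrak R[Z]$ gives mass at least $q_0^T$ to every node. Hence $v(L)\ge\mathfrak R[Z]+Lq_0^TE$. By (10), $v(L)=v$ as soon as $L\ge H'q_0^{-T}$.

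For general $\rho$, some admissible probability gives mass at least $q^T$ to a node with defect of size $E$. Thus
$$-R+Lq^TE\le v(L)\le v\le R,$$
and $E\le2R/(Lq^T)$. Since $\mathfrak R[Z]\le v(L)$, inequality (10) gives $v-v(L)\le2RH'/(Lq^T)$.

Together with Proposition 2, this yields our main estimate.

**Theorem 4.** *Every instance in $\mathcal P(T,\Delta)$ satisfies*
$$0\le v-v(L)\le\Delta^{O(\varphi_{n,J}(T))}/L\qquad\text{for all }L>0,$$
*and the order of the exponent cannot be improved for any $\rho$. If $\rho$ is strictly monotone, then*
$$\max_{\mathcal P(T,\Delta)}L^\star=\Delta^{\Theta(\varphi_{n,J}(T))}.$$

**Remark 5.** The largest Lipschitz constant of $V_1$ on its domain is also $\Delta^{\Theta(\varphi_{n,J}(T))}$, for every $\rho$. A feasible policy for $x_0'$ violates the constraints for $x_0$ by at most $\Delta\|x_0-x_0'\|_1$, so Proposition 3(b) gives the upper bound. For the lower bound, let the first stage in Section 2.2 copy a coordinate of $x_0$ instead of setting it to zero. A change in $x_0$ then plays the role of the defect.

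**Remark 6.** Two further assumptions give smaller constants.

First, suppose every stage is feasible for all outcomes and all incoming states within the bounds. If $V_{t+1}$ is $\ell$-Lipschitz, then (7), applied to one stage, shows that $V_t$ is $\Delta^{O(1)}(1+\ell)$-Lipschitz and that defects at this stage are unprofitable at a price of that order. Hence $L^\star\le\Delta^{O(T)}$ for every $\rho$.

Second, suppose the problem remains feasible for all defects with $\max_m\|e_m\|_1\le\sigma$. Mix the policy above, when $E>0$, with one having defects $-\sigma e/E$, giving the latter weight $E/(\sigma+E)$. The defects cancel, so (10) holds with $H'=2R/\sigma$. For strictly monotone $\rho$, a superexponential $L^\star$ therefore requires a superexponentially small feasibility margin.

### 3.3 The worst-case risk measure

Let $\rho[\boldsymbol\theta]=\max_j\theta_j$, which is $\mathrm{AV@R}_\alpha$ for equally likely outcomes and $\alpha\le1/J$. Assume $n,J\ge2$. By Proposition 1, $L^\star$ may be infinite. We determine how large it can be when it is finite.

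**Upper bound.** If $L^\star<\infty$, some optimal dual solution has $\pi_m=0$ whenever $\gamma_m=0$. Let $\mathcal S=\{m:\gamma_m>0\}$, and let $p_{\mathcal S}$ be the infimum of $p$ over the defects $e_m$ with $m\notin\mathcal S$. Inequality (2) holds for $p_{\mathcal S}$ as well, and $p_{\mathcal S}(0,0)=v$.

The value $p_{\mathcal S}$ is the least $z_{\rm root}$ for which the dynamics and bounds can be satisfied together with
$$z_m+c_m^\top y_m-z_{m^-}\le-\tau_m,\qquad z_m\ge0\text{ at the leaves}.$$
This is a tree system of dimension $n+1$, with states $(x_m,z_m)$. The defects outside $\mathcal S$ are additional controls. The other defects, and $\tau$, enter the right-hand side.

Apply Proposition 3(a), with $H\le\Delta^{O(\varphi_{n+1,J}(T))}$. No row has a positive coefficient on $z_{\rm root}$, since raising $z_{\rm root}$ preserves solvability. The rows with a negative coefficient give finitely many affine minorants of $p_{\mathcal S}$, whose maximum equals $p_{\mathcal S}$ on its domain. Their slopes in each $\tau_m$ are either zero or at least $H^{-2}$. Their slopes in each defect coordinate are at most $\Delta H$ in absolute value.

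Fix $m\in\mathcal S$. If only $\tau_m$ is raised from zero, $p_{\mathcal S}$ stays finite and, by (2), exceeds $v$. So one of the minorants that equal $v$ at the origin has a positive slope in $\tau_m$.

Choose one such minorant for each $m\in\mathcal S$, and average them. For $\tau\ge0$ we obtain
$$p(\tau,e)\ge v+\sum_{m\in\mathcal S}\Big(\frac{\tau_m}{\nu H^2}-\Delta H\|e_m\|_1\Big).$$
By (3), $L^\star\le\nu\Delta H^3\le\Delta^{O(\varphi_{n+1,J}(T))}$.

**Lower bound.** Let $r=\min(J,n)$. Use coordinates $x^0,\dots,x^{r-1}\in[0,1]$, with the convention $x^r=0$. Unspecified outcomes repeat outcome 1.

Stage $T$ costs $x^0/\Delta$, through a control $y$ with $\Delta y=x^0$. At stages $3,\dots,T-1$, outcome $j\in[r]$ costs $-x^j$ and imposes $x'^{\,0}=x^{j-1}$. We claim that, for $t\ge3$ and $s\in[0,1]$,
$$\min\{V_t(x):x^0=s\}=\delta_ts,\qquad\delta_T=\frac1\Delta,\qquad\delta_t=\frac{\delta_{t+1}^r}{1+\delta_{t+1}+\dots+\delta_{t+1}^{r-1}}.$$

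Indeed, by induction, $V_t(x)=\max_{j\in[r]}(\delta_{t+1}x^{j-1}-x^j)$. Averaging these terms with weights proportional to $\delta_{t+1}^{r-j}$ gives $V_t(x)\ge\delta_tx^0$. All terms equal $\delta_ts$ if we define
$$x^{j-1}=(x^j+\delta_ts)/\delta_{t+1},$$
starting from $x^r=0$. This sequence is nondecreasing and ends at $x^0=s$, so it lies in $[0,1]$. The claim follows, and $\delta:=\delta_3\le\Delta^{-r^{T-3}}$.

Stage 1 chooses $(s,u)\in[0,1]^2$ at cost $-u$. At stage 2, outcome 1 imposes $x'^{\,0}=s$ at no cost. Outcome 2 costs $1-s$ and imposes $x'^{\,0}=-u$. Feasibility forces $u=0$, so
$$v=\min_s\max(\delta s,1-s)=\frac{\delta}{1+\delta}.$$

For $L\ge1$, defects are useful only at outcome 2 of stage 2, because $\delta_t\le1$ and the first-stage cost has slope $1$ in absolute value. Thus
$$v(L)=\min_{s,u\in[0,1]}\ -u+\max(\delta s,\ 1-s+Lu).$$
The choice $s=1$, $u=\delta/L$ gives a value below $v$ when $L<1+1/\delta$. Conversely, averaging the two terms of the maximum with weights $1/(1+\delta)$ and $\delta/(1+\delta)$ gives $v(L)\ge v$ when $L\ge1+1/\delta$. Hence $L^\star=1+1/\delta$, and we have proved the following theorem.

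**Theorem 7.** *For the worst-case risk measure and $n,J\ge2$, the largest finite value of $L^\star$ in $\mathcal P(T,\Delta)$ is*
$$\Delta^{\Theta(\varphi_{n+1,J}(T))}=\Delta^{\Theta(\min(J,n)^T)}.$$

For example, take two states and two equally likely outcomes. Under $\mathrm{AV@R}_{1/2}$, a finite $L^\star$ can be doubly exponential in $T$. Giving any fixed positive weight to the expectation lowers the worst case to $\Delta^{\Theta(T^2)}$.

## 4 Example

The constructions of Section 2.2 use multiplicative dynamics and, beyond one state, random matrices. Neither is needed for doubly exponential growth. We show this in the hydrothermal model of [dCL23, Appendix B] with curtailment removed, where each scenario taken alone is a lossless network flow problem.

### 4.1 A four-reservoir system

Four subsystems are connected in a line, $1-2-3-4$. Each has a reservoir of capacity $2$ and turbines of capacity $8$. Each transmission line has capacity $2$ in both directions. Subsystem 4 also has a thermal plant of capacity $1$ and unit cost $1$. Exchanges and spillage are free, and spillage has the redundant bound $12$.

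At a *normal* stage, the demand is $(4,4,4,5)$ and the inflow is $4\cdot\mathbf 1+b$. At a *peak* stage, the demand is $(8,8,8,9)$ and the inflow is $8\cdot\mathbf 1+b$.

The horizon consists of $k\ge1$ identical cycles and one closing block. Each has three stages, so $T=3k+3$. The offsets $b$ are as follows.

| | First stage (normal) | Second stage (peak) | Third stage (normal) |
|---|---|---|---|
| Cycle | $(-2,2,-2,2)$ | $(0,2,0,2)$ or $(2,0,2,0)$ | $(0,-4,2,0)$ |
| Closing block | $(0,-2,1,0)$ | $(0,0,2,0)$ or $(0,0,0,2)$ | $(-1,-1,-1,-1)$ |

The only randomness is the choice between two equally likely inflows at each peak stage.

In this section, subscripts denote subsystems. Let $f_i\in[-2,2]$ be the net flow from subsystem $i+1$ to subsystem $i$. Let the *saving* $s\in[0,1]$ be one minus the thermal output. The feasible transitions are exactly
$$x'\in[0,2]^4,\qquad x'\le x+b+(f_1,\ f_2-f_1,\ f_3-f_2,\ -f_3-s),\tag{11}$$
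with $f=0$ and $s=0$ at peak stages. Indeed, peak demand equals total generating capacity, and at normal stages the turbine bounds hold automatically.

For $w\ge1$, define
$$\Phi_w(x)=w(x_1+x_2-1)+(x_3+x_4-3).$$
We say that a date *has rate $w$* if the following two properties hold.

- **(R1)** Every feasible policy starting from $x$ at that date has total saving at most $\Phi_w(x)$ in every scenario.
- **(R2)** For each $a\in[0,1/w]$, the state $(1+a,\,0,\,2,\,1-wa)$ has a feasible continuation with no saving.

In other words, a surplus $a$ in reservoir 1 makes up for a deficit $wa$ in reservoir 4.

### 4.2 The marginal value of water

**The closing block starts at rate 2.** Summing (11) shows that the saving at its last stage is at most $x_1+x_2+x_3+x_4-4$.

Before the peak stage, the remaining saving is thus at most $x_1+x_2+x_4-2$ for one outcome, and $x_1+x_2+x_3-2$ for the other. Both quantities are nonnegative for a feasible policy. Their sum, $2(x_1+x_2)+x_3+x_4-4$, therefore bounds the saving in every scenario.

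Applying (11) at the first stage bounds the total saving by $\Phi_2(x)+f_2-2\le\Phi_2(x)$. This is (R1).

For (R2), start from $(1+a,0,2,1-2a)$. The flow $f=(0,2,-a)$ leads to $(1+a,0,1-a,1-a)$. The peak stage fills reservoir 3 or reservoir 4. The flows $(-a,1-a,-a)$ and $(-a,1-a,1)$, respectively, then lead to the state $0$.

**A cycle squares the rate.** Suppose the end of a cycle has rate $w$. By (11) and $f_2\le2$, the saving from its third stage onward is at most
$$w(x_1+x_2-3)+(x_3+x_4-3).$$

Before the peak stage, this gives the bound $w(x_1-1)+(x_3-1)$ for one outcome, and $w(x_2-1)+(x_4-1)$ for the other. Again both are nonnegative. Adding $w$ times the first to the second bounds the saving in every scenario by
$$\Psi(x)=w^2(x_1-1)+w(x_2+x_3-2)+(x_4-1).$$

At the first stage of the cycle, (11) gives
$$s+\Psi(x')\le\Psi(x)+(w^2-w)(f_1-2)+(w-1)(f_3-2)\le\Psi(x).$$
Finally,
$$\Phi_{w^2}(x)-\Psi(x)=(w^2-w)x_2+(w-1)(2-x_3)\ge0.$$
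This proves (R1) at rate $w^2$.

For (R2), start from $(1+a,0,2,1-w^2a)$ with $0\le a\le1/w^2$. The flow $(2,1+wa,2)$ leads to
$$(1+a,\ 1+wa,\ 1-wa,\ 1-w^2a).$$
The policy continues as follows, according to the inflow.

| State after the peak stage | Flow at the third stage | State at the end of the cycle |
|---|---|---|
| $(1+a,\ 2,\ 1-wa,\ 2)$ | $(0,\ 2,\ 1+wa)$ | $(1+a,\ 0,\ 2,\ 1-wa)$ |
| $(2,\ 1+wa,\ 2,\ 1-w^2a)$ | $(wa-1,\ 2,\ 0)$ | $(1+wa,\ 0,\ 2,\ 1-w^2a)$ |

Both final states are covered by (R2) at rate $w$, with surpluses $a$ and $wa$.

**The initial date.** By induction, it has rate $W=2^{2^k}$. Take $(1,0,2,1)$ as the initial storage. The problem is feasible by (R2). Since $\Phi_W$ vanishes at this state, (R1) shows that every feasible policy costs $T$ in every scenario.

Now add $1/W$ units of water to reservoir 1 during the first stage, and switch off the thermal plant for that stage. By (11), this has the same effect as starting from $(1+1/W,0,2,0)$ with no saving, which is feasible by (R2). The thermal cost becomes $T-1$ in every scenario.

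The extra water can come from a defect in (3). It can also come from shedding $1/W$ units of load in subsystem 1. We obtain the following theorem.

**Theorem 8.** *Let $T=3k+3$ with $k\ge1$, and $W=2^{2^k}$. For every risk measure $\rho$, the four-reservoir problem without curtailment is feasible and satisfies*
$$v=T,\qquad v(L)\le T-1+L/W,\qquad L^\star\ge W.$$
*If curtailment is allowed at a unit price below $W$, every optimal policy sheds load in some scenario, although demand can be met in all scenarios at cost $T$.*

All data of this problem are integers between $0$ and $12$, and the only nonzero unit cost is $1$. Yet it needs $L\ge2^{128}$ for 24 stages. For 36 stages it needs $L\ge2^{2048}$, which exceeds the range of double-precision arithmetic.

By Theorem 4, such growth is impossible with two reservoirs, bounded integer stage data and a fixed strictly monotone risk measure. We do not know whether three reservoirs suffice in this network model.
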